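\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Kaczmarz Algorithm with Expanding Sweeps]{Kaczmarz Algorithm with Expanding Sweeps for Frames and Riesz Bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Kaczmarz algorithm for a sequence of unit vectors in Hilbert space when its $m$-th sweep runs through the first $N_m$ vectors. For strictly increasing $N_m$, and more generally under a mild regularity condition, the algorithm converges for every frame if and only if $\sum 1/(m\log N_m)=\infty$, and for every Riesz basis if and only if $\sum 1/(\log N_m)^2=\infty$. For strictly increasing $N_m$, both conditions remain necessary when the frame bounds are arbitrarily close to $1$. For Riesz bases we also give an exact criterion valid for every nondecreasing unbounded sequence $N_m$. We apply these results to infinite linear systems $Ax=b$.
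\end{abstract}

\maketitle

\section{Introduction}

The method of Kaczmarz \cite{K} solves a finite linear system by projecting onto the hyperplanes of its equations in turn, and starting again after the last one. Let $\{e_n\}_{n\ge1}$ be unit vectors in a real or complex Hilbert space $\HH$, and let $x\in\HH$ be unknown. The step that uses $e_n$ replaces an approximation $y$ by $y+\langle x-y,e_n\rangle e_n$. It acts on the error through the projection
$$Q_nz=z-\langle z,e_n\rangle e_n,$$
so a sweep through $e_1,\dots,e_N$ acts through $T_N=Q_N\cdots Q_1$.

An infinite system has no last equation, and this has been dealt with in two ways. McCormick \cite{McC} iterated on finite problems of increasing size. Kwapie\'n and Mycielski \cite{KM} used each vector once, and called $\{e_n\}$ \emph{effective} if $T_Nx\to0$ for all $x$; see also \cite{HS}. Czaja and Tanis \cite{CT} compared the two approaches using frame theory. They proved that an effective Riesz basis is orthonormal. Hence a single pass solves $Ax=b$ for all $b$, with $A$ bounded and invertible, only when the rows of $A$ are orthogonal.

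Repetitions are thus unavoidable, and we ask how many are needed. A \emph{schedule} is a nondecreasing unbounded sequence of integers $N_m\ge2$, $m\ge1$. The errors of the algorithm with expanding sweeps are
$$r_0=x,\qquad r_m=T_{N_m}r_{m-1}.$$
We call $\{e_n\}$ \emph{effective along} $\{N_m\}$ if $\|r_m\|\to0$ for every $x\in\HH$. An integer $t$ is a \emph{jump} if $N_{t+1}>N_t$. The schedule is \emph{regular} if, for some $D>1$ and all large $s$, the interval $(s,Ds]$ contains a jump. A strictly increasing schedule is regular with every $D>1$.

We prove that, along a regular schedule,
\begin{align}
\text{every frame is effective}\quad&\Longleftrightarrow\quad \sum_m\frac1{m\log N_m}=\infty,\label{eF}\\
\text{every Riesz basis is effective}\quad&\Longleftrightarrow\quad \sum_m\frac1{(\log N_m)^2}=\infty.\label{eR}
\end{align}
These are Theorems \ref{thF} and \ref{thR2}. For example, polynomial schedules work for all frames. The schedule $\lceil e^{\sqrt m}\rceil$ works for all Riesz bases, but fails for some frames with bounds arbitrarily close to $1$. Doubling the number of equations after each sweep fails even for some Riesz bases with bounds arbitrarily close to $1$. So redundancy, which is needed for a non-orthonormal frame to be effective in one pass, makes the worst case harder when sweeps are repeated. Neither \eqref{eF} nor \eqref{eR} holds for all schedules. For Riesz bases, Theorem \ref{thR} gives a criterion that does.

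The closest earlier results concern a fixed finite system. Oswald \cite{O} showed that a sweep through $N$ well conditioned equations contracts the error by a factor $1-c/(\log N)^2$, and that a logarithmic loss does occur; see \cite{OZ} and, for recent refinements, \cite{YD}. Sufficiency in \eqref{eR} can be deduced easily from that estimate. For frames such contraction estimates involve the smallest positive singular value of a finite section, which the frame bounds do not control. Necessity requires a single sequence whose sections keep the same error alive, although every vector, once introduced, is used in all later sweeps.

For finitely many projections, periodic and quasi-periodic products converge \cite{Ha}, \cite{S}. Extensions to countably many projections, with monotonicity assumptions, are studied in \cite{EM}. Paszkiewicz \cite{Pas} and Kopeck\'a and M\"uller \cite{KoM} constructed divergent products, and we borrow their idea of moving the error to infinity with summable losses. They design the order of the projections together with the subspaces, whereas here the order is prescribed.

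The paper is organized as follows. Section \ref{s2} collects the basic identities. Section \ref{s3} contains the construction behind all our counterexamples. Frames are treated in Section \ref{s4}, Riesz bases in Section \ref{s5}, and the system $Ax=b$ in Section \ref{s6}.

\section{Preliminary Results}\label{s2}

All sequences $\{e_n\}$ below consist of unit vectors. Such a sequence is a \emph{frame} with bounds $0<A\le B$ if
$$A\|y\|^2\le\sum_n|\langle y,e_n\rangle|^2\le B\|y\|^2,\qquad y\in\HH,$$
and a \emph{Bessel sequence} if the upper inequality holds. Its \emph{frame operator} is $Sy=\sum\langle y,e_n\rangle e_n$. It is a \emph{Riesz basis} with bounds $A,B$ if it is linearly dense and $A\|c\|^2\le\|\sum c_ne_n\|^2\le B\|c\|^2$ for all finitely supported $c$. A Riesz basis is a frame with the same bounds.

Put $L_Ny=(\langle y,e_n\rangle)_{n\le N}$, so that $L_N^*c=\sum_{n\le N}c_ne_n$. Let $M_N$ be the lower triangular $N\times N$ matrix with entries $M_N(i,j)=\langle e_j,e_i\rangle$, $j\le i$. The following identities go back to \cite{KM}.

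\begin{lemma}\label{l1}
Let $y\in\HH$ and $c=(\langle T_{n-1}y,e_n\rangle)_{n\le N}$, where $T_0=I$. Then
$$y-T_Ny=L_N^*c,\qquad L_Ny=M_Nc,\qquad \|y\|^2-\|T_Ny\|^2=\|c\|^2.$$
\end{lemma}

\begin{proof}
The vector $T_ny=y-\sum_{j\le n}c_je_j$ is orthogonal to $e_n$. This gives the first two identities, and also $\|T_{n-1}y\|^2=\|T_ny\|^2+|c_n|^2$.
\end{proof}

We also need the classical estimate for triangular truncation \cite{KP}, \cite{O}.

\begin{lemma}\label{l2}
If $\{e_n\}$ has Bessel bound $B$, then $\|M_N\|\le4B\log N$ for $N\ge2$.
\end{lemma}

\begin{proof}
Bisect $\{1,\dots,N\}$ repeatedly, in $\lceil\log_2N\rceil$ rounds. The entries $(i,j)$, $j<i$, whose indices are separated in a given round form blocks of the Gram matrix with disjoint rows and disjoint columns. Together these blocks have norm at most $B$. Since $B\ge1$, we get $\|M_N\|\le B(1+\lceil\log_2N\rceil)\le4B\log N$.
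\end{proof}

Both lemmas apply to $T_N^*=Q_1\cdots Q_N$ after reversing the order of the vectors.

\section{Sequences That Are Not Effective}\label{s3}

We work over the real numbers. Complexification then gives complex examples with the same bounds.

There are three steps. First we find finite sequences for which one sweep rotates a plane by a small angle, with a much smaller loss of norm. Next, in a continuous model, we pass a rotating vector from one such plane to a slower one by adding two hyperplane constraints. Finally we fit all these vectors into the given schedule.

The first step uses the geometric phase acquired along a closed chain of projections, an idea due to Pancharatnam \cite{Pan}.

\begin{lemma}\label{rotor}
For every $\eps>0$ there is $R\ge1$ with the following property. Let $0<\theta\le1/R$ and $1\le\Lambda\le2/\theta$. Then for some $d\le e^{R\Lambda}$ there are $d$ unit vectors in $\mathbb R^d$, and a plane $W$ with orthonormal basis $w,w'$, such that:
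\begin{enumerate}
\item[(a)] the sweep $T$ through these vectors maps $W$ into $W$, and
$$\|(T-I-\theta J)|_W\|\le3\theta/\Lambda,\qquad\text{where } Jw=w',\ Jw'=-w;$$
\item[(b)] their frame operator satisfies $\|S-P_{W^\perp}-\frac{\theta\Lambda}2P_W\|\le\eps$.
\end{enumerate}
\end{lemma}

Here $P_W$ is the orthogonal projection onto $W$. We call such a finite sequence a $(\theta,\Lambda)$-\emph{rotor}.

\begin{proof}
We may assume that $\eps$ is small. Implied constants in this proof are absolute. Put $n=\lceil4e^{4\Lambda/\eps}\rceil$, $\omega=e^{2\pi i/n}$ and $\tau=\theta/\Lambda$. Then $\theta^2/2\le\tau\le\theta$. Since $\cot s\ge\pi/(4s)$ on $(0,\pi/4]$,
$$\Sigma:=\sum_{k=1}^{n-1}\Big|\cot\frac{\pi k}n\Big|\ge\frac n2\log\frac n4\ge\frac{2n\Lambda}\eps.$$
For $1\le k<n$ define
$$\gamma_k=\frac n{n-1}+\frac{n\Lambda}\Sigma\operatorname{sgn}\cot\frac{\pi k}n,\qquad p_k=\frac{2\tau\gamma_k}{n^2|1-\omega^k|^2}.$$
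Then $\sum\gamma_k=n$, $\sum\gamma_k\cot(\pi k/n)=n\Lambda$, and $|\gamma_k-1|\le\eps/2+O(1/n)$. From $|1-\omega^k|\ge4\min(k,n-k)/n$ we get $\sum_{k\ge1}p_k=O(\tau)$. So $p_0:=1-\sum_{k\ge1}p_k$ is positive if $R$ is large.

Consider the unit vectors $\psi_j=(\sqrt{p_k}\,\omega^{-jk})_{k=0}^{n-1}\in\mathbb C^n$, and note that $\psi_n=\psi_0$. Since $2/(1-\omega^{-k})=1-i\cot(\pi k/n)$,
$$z:=\langle\psi_{j-1},\psi_j\rangle=1-\frac{2\tau}{n^2}\sum_{k=1}^{n-1}\frac{\gamma_k}{1-\omega^{-k}}=1+\frac{i\theta-\tau}n.$$
With $\kappa=(\theta\Lambda+\tau)/2\le3/2$, we have $1-|z|^2=\frac{2\tau}n(1-\frac\kappa n)>0$. Define
$$a_j=\frac{\psi_{j-1}-z\psi_j}{\sqrt{1-|z|^2}},\qquad 1\le j\le n.$$
This is a unit vector orthogonal to $\psi_j$, so the projection onto $a_j^\perp$ maps $\psi_{j-1}$ to $z\psi_j$. The sweep through $a_1,\dots,a_n$ therefore maps $\psi_0$ to $z^n\psi_0$, and
\begin{equation}\label{ez}
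|z^n-1-i\theta|\le n|z-e^{i\theta/n}|+\theta^2/2\le\tau+\theta^2\le3\tau.
\end{equation}
By orthogonality of characters, the frame operator of $\{a_j\}$ is diagonal with entries $s_k=np_k|\omega^k-z|^2/(1-|z|^2)$. Explicitly, for $k\ge1$,
\begin{align*}
s_0&=\frac{p_0\kappa}{1-\kappa/n}=\frac{\theta\Lambda}2+O(\theta+1/n),\\
s_k&=\frac{\gamma_k}{1-\kappa/n}\,\frac{|\omega^k-z|^2}{|\omega^k-1|^2}=\gamma_k+O(\theta+1/n).
\end{align*}
The projections onto $\mathbb C\psi_0$ and onto the zeroth coordinate differ in norm by $\sqrt{1-p_0}=O(\sqrt\theta)$.

Now regard $\mathbb C^n$ as $\mathbb R^{2n}$ and replace each $a_j$ by the pair $a_j,ia_j$. This changes neither the sweep nor the frame operator. Take $w=\psi_0$ and $w'=i\psi_0$. Then (a) is \eqref{ez}. The norm in (b) is at most $\eps/2+O(\sqrt\theta+1/n)$, which is at most $\eps$ for small $\eps$ and large $R$. For large $R$ we also have $d=2n\le e^{R\Lambda}$.
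\end{proof}

We turn to the continuous model. Fix $C>1$ and positive integers
\begin{equation}\label{et}
t_k<t_k'<t_{k+1},\qquad t_k'-t_k\ge C^k\qquad(k\ge k_0),
\end{equation}
and write $t_*=t'_{k_0}$. Let $\HH_0$ have the orthonormal basis $\{w_k,w_k',\nu_k,\nu_k'\}_{k\ge k_0}$. Let $G_k$ be the span of the four vectors with index $k$, and let $P_k$ be the projection onto $G_k$. Put $G_{\le k}=\bigoplus_{l\le k}G_l$ and $W_k=\operatorname{span}\{w_k,w_k'\}$. Given bounded numbers $\theta_k$, define the skew-symmetric operator $Z$ by
$$Zw_k=\theta_kw_k',\qquad Zw_k'=-\theta_kw_k,\qquad Z\nu_k=Z\nu_k'=0.$$
Given an orthonormal system $\{f_k,f_k'\}$, let $\Pi(t)$ be the projection onto the orthogonal complement of $\{f_k:t_k\le t\}\cup\{f_k':t_k'\le t\}$, and put $Z(t)=\Pi(t)Z\Pi(t)$. That frequent projections replace a generator by its compression is familiar from Zeno dynamics \cite{FP}. The transfer below is the beat of two coupled oscillators.

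\begin{lemma}\label{model}
Let $0<\eps<1$, and let $\Theta$ be sufficiently large in terms of $C$ and $\eps$ only. There are numbers $\theta_k\in[\Theta C^{-k},2\Theta C^{-k}]$, an orthonormal system of vectors $f_k,f_k'\in G_{\le k}$, and a continuous curve of unit vectors $u(t)\in\operatorname{ran}\Pi(t)$, $t\ge t_*$, solving $u'=Z(t)u$ piecewise, such that:
\begin{enumerate}
\item[(a)] if $t_k\le t<t_{k+1}$, then $u(t)\in G_{\le k}$, $\|Z(t)^2u(t)\|\le\theta_k^2$, and
$\|P_lu(t)\|\le C^{-3(k-1-l)}$ for $l\le k$;
\item[(b)] $u(t_*)=\Pi(t_*)x$ for some $x\in\HH_0$ orthogonal to $f_{k_0}$ and to all $W_k$;
\item[(c)] $\{f_k,f_k'\}$ can be completed to an orthonormal basis of $\HH_0$ by adding, for each $k$, at most two vectors of $G_{\le k}$ which are orthogonal to $u(t)$ for all $t\ge t_k'$;
\item[(d)] $\{w_k,w_k',f_k,f_k'\}$ is a Riesz basis of $\HH_0$ with bounds
$$(1-\eps)\big(1-\sqrt{1-C^{-3}}\big)\quad\text{and}\quad(1+\eps)\big(1+\sqrt{1-C^{-3}}\big).$$
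\end{enumerate}
\end{lemma}

\begin{proof}
Let $q$ be an odd integer, large in terms of $C$ and $\eps$. Put $\rho=1-1/q$ and $\sigma=\sqrt{1-\rho^2}$. We assume $\rho>C^{-1/2}$ and $1+2q\pi/\Theta\le\min(2,C^{1/2})$. By \eqref{et} we can choose $\theta_k\in[\Theta C^{-k},(\Theta+2q\pi)C^{-k}]$ so that
\begin{equation}\label{eodd}
\theta_k(t_k'-t_k)\ \text{ is an odd multiple of }q\pi.
\end{equation}
Then $\mu_k:=\theta_{k+1}/\theta_k\in[C^{-3/2},C^{-1/2}]$.

\emph{The construction.} For $k=k_0$ put
\begin{equation}\label{emodel}
\begin{gathered}
f_k=-\nu_k,\qquad f_k'=\sqrt{1-\mu_k^2}\,w_k'-\mu_k\nu_k',\\
v_{k+1}=\mu_kw_k'+\sqrt{1-\mu_k^2}\,\nu_k'.
\end{gathered}
\end{equation}
Set $u(t_*)=v_{k_0+1}$. Then (b) holds with $x=(1-\mu_{k_0}^2)^{-1/2}\nu'_{k_0}$.

We maintain the following hypothesis, which holds for $k=k_0+1$. The vectors $w_{k-1},v_k$ are orthonormal. Their span $X_k$ lies in $G_{\le k-1}$, is orthogonal to $f_l,f_l'$ for $l<k$, and contains $u(t'_{k-1})$. Moreover,
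\begin{equation}\label{eind}
Z(t'_{k-1})w_{k-1}=\theta_kv_k,\qquad Z(t'_{k-1})v_k=-\theta_kw_{k-1}.
\end{equation}

Assume this for $k$, and write $\theta=\theta_k$, $\mu=\mu_k$, $Z_-=Z(t'_{k-1})$. The curve stays in $X_k$ until time $t_k$. The vectors $p=u(t_k)$ and $h=\theta^{-1}Z_-p$ form an orthonormal basis of $X_k$. Put
$$p_\pm=\frac{p\pm w_k}{\sqrt2},\qquad h_\pm=\frac{h\pm w_k'}{\sqrt2}.$$
Since $Z_-=Z$ on $G_k$, we have $Z_-p_\pm=\theta h_\pm$, $Z_-h_\pm=-\theta p_\pm$, and $Z_-\nu_k=Z_-\nu_k'=0$. Define
$$f_k=\sigma h_+-\rho\nu_k,\qquad \tilde h=\rho h_++\sigma\nu_k.$$
The unit vector $f_k$ is orthogonal to $u(t_k)$ and to the earlier constraints. The operator $Z_+=Z(t_k)$ is the compression of $Z_-$ to $f_k^\perp$, so $Z_+\nu_k'=0$ and
$$Z_+p_+=\rho\theta\tilde h,\quad Z_+\tilde h=-\rho\theta p_+,\quad Z_+p_-=\theta h_-,\quad Z_+h_-=-\theta p_-.$$
By \eqref{eodd}, between the times $t_k$ and $t_k'$ the vector $p_+$ turns through an even multiple of $\pi$, and $p_-$ through an odd multiple. As $u(t_k)=(p_++p_-)/\sqrt2$, we obtain
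$$u(t_k')=(p_+-p_-)/\sqrt2=w_k.$$

Next put
$$g=\frac{\rho\tilde h-h_-}{\sqrt2},\qquad v_{k+1}=\mu\,\frac{\rho^{-1}\tilde h-h_-}{\sqrt2}+\beta\nu_k',\qquad f_k'=\frac{g-\mu v_{k+1}}{\|g-\mu v_{k+1}\|},$$
where $\beta=(1-\mu^2(1+\rho^{-2})/2)^{1/2}$ is positive because $\mu<\rho$. Then $\|v_{k+1}\|=1$ and $\langle g,v_{k+1}\rangle=\mu$. Hence $w_k,v_{k+1},f_k'$ are orthonormal, and they are orthogonal to $f_k$ and to the earlier constraints. We have $Z_+w_k=\theta g$ and $Z_+v_{k+1}=-\mu\theta w_k$, and the projection of $g$ onto $(f_k')^\perp$ is $\mu v_{k+1}$. This proves \eqref{eind}, and the rest of the hypothesis, for $k+1$.

\emph{The estimates.} Put $X_{k_0}=\{0\}$. Implied constants now depend only on $C$. The space $X_k\oplus G_k$ contains $f_k$, $f_k'$, $X_{k+1}$, and $u(t)$ for $t_k\le t\le t_{k+1}$. On this interval all frequencies of $u$ are at most $\theta_k$, so $\|Z(t)^2u(t)\|\le\theta_k^2$.

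Since $\tilde h=h_++O(\sigma)$ and $(h_+-h_-)/\sqrt2=w_k'$, the formulas \eqref{emodel} hold for every $k$ up to errors of norm $O(\sigma)$ lying in $X_k\oplus G_k$. In particular, the projection onto $G_{\le k-1}$ maps $X_{k+1}$ into $X_k$ with norm $O(\sigma)$. For large $q$ this norm is at most $\lambda:=\min(1/2,C^{-3})$. By iteration,
\begin{equation}\label{edecay}
\|P_ly\|\le\lambda^{k-1-l}\|y\|\qquad(y\in X_k\oplus G_k,\ l<k).
\end{equation}
This completes (a), the case $l=k$ being trivial.

For (c), let $Y_k$ be the orthogonal complement of $X_{k+1}\oplus\operatorname{span}\{f_k,f_k'\}$ in $X_k\oplus G_k$. It has dimension at most $2$. It is orthogonal to $X_{k+1}\oplus\bigoplus_{l>k}G_l$, which contains $u(t)$ for $t\ge t_k'$. By induction,
$$G_{\le k}=X_{k+1}\oplus\bigoplus_{l\le k}\big(\operatorname{span}\{f_l,f_l'\}\oplus Y_l\big).$$
If $y$ is orthogonal to all $f_l,f_l',Y_l$, then its projection onto $G_{\le k}$ lies in $X_{k+1}$ for every $k$. Letting $k\to\infty$ in \eqref{edecay} gives $y=0$. So orthonormal bases of the spaces $Y_k$ provide the completion.

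For (d), first suppose that \eqref{emodel} held exactly for all $k$. The synthesis operator would then be block diagonal and invertible, and its $k$-th block would have squared singular values $1$, $1$, $1\pm\sqrt{1-\mu_k^2}$. By \eqref{edecay}, the true synthesis operator differs from it by a block triangular operator whose $(l,k)$ block has norm $O(\sigma2^{l-k})$ for $l\le k$. Summing over diagonals, this difference has norm $O(\sigma)$. Hence (d) holds for large $q$.
\end{proof}

Now suppose that all $t_k,t_k'$ are jumps of a schedule $\{N_m\}$. Let $R$ be given by Lemma \ref{rotor}, and suppose that $\theta_k\le1/R$ and $1\le\Lambda_k\le2/\theta_k$. Form $\HH=\HH_0\oplus\bigoplus_kF_k$, where $W_k\oplus F_k$ is the space of a $(\theta_k,\Lambda_k)$-rotor with $w=w_k$ and $w'=w_k'$. We assemble a sequence $\{e_n\}$ as follows.
\begin{enumerate}
\item Put $f_k$ in position $N_{t_k}+1$ and $f_k'$ in position $N_{t_k'}+1$.
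\item Optionally, for each $k$ in turn, put the completing vectors of index $k$ from Lemma \ref{model}(c) in the first free positions after $f_k'$.
\item Fill the remaining positions with the rotors, one after another.
\end{enumerate}

\begin{proposition}\label{bad}
Suppose that
\begin{equation}\label{eroom}
\sum_{l=k_0}^k(e^{R\Lambda_l}+4)\le N_{t_k}\qquad(k\ge k_0)
\end{equation}
and
\begin{equation}\label{eE}
E:=\theta_{k_0}+4\sum_{k\ge k_0}t_{k+1}\sum_{l=k_0}^kC^{-3(k-1-l)}\frac{\theta_l}{\Lambda_l}<1.
\end{equation}
Then $\{e_n\}$, with or without the completing vectors, is not effective along $\{N_m\}$.
\end{proposition}

\begin{proof}
Call the vectors placed in (1) and (2) constraints. By \eqref{eroom}, the whole $k$-th rotor precedes $f_k$. A constraint of index $k$ lies in $G_{\le k}$, so it is orthogonal to every rotor vector that follows it. Hence, in any sweep, the projections belonging to constraints can be moved past the others and applied last. The constraints are orthonormal, and position $N_t+1$, for a jump $t$, is reached in sweep $m+1$ exactly when $t\le m$. Therefore
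$$T_{N_{m+1}}=\Pi'_m\,\Pi(m)\,\Gamma_m.$$
Here $\Gamma_m$ is the product of the rotor projections in this sweep, $\Pi'_m$ is the product of those for completing vectors, and $\Pi(m)$ is extended by the identity to $\HH$. By Lemma \ref{model}(c), $\Pi'_m$ fixes $u(t)$ for $t\ge m$.

Let $m\ge t_*$ and $t_k\le m<t_{k+1}$. The rotors of index at most $k$ occur in full in $\Gamma_m$, and the later rotors are orthogonal to $G_{\le k}$. By Lemmas \ref{rotor}(a) and \ref{model}(a),
$$\|(\Gamma_m-I-Z)u(m)\|\le3\sum_{l\le k}C^{-3(k-1-l)}\theta_l/\Lambda_l.$$
Also $\Pi(m)(I+Z)u(m)=(I+Z(m))u(m)$. This differs from $u(m+1)=e^{Z(m)}u(m)$ by at most $\theta_k^2/2\le\theta_k/\Lambda_k$. Consequently,
\begin{equation}\label{edefect}
\|T_{N_{m+1}}u(m)-u(m+1)\|\le4\sum_{l\le k}C^{-3(k-1-l)}\theta_l/\Lambda_l.
\end{equation}

Take $x$ from Lemma \ref{model}(b). It is orthogonal to every vector used in the first $t_*$ sweeps, and to all rotors. So $r_{t_*}=x$ and $r_{t_*+1}=u(t_*)$, which is within $\theta_{k_0}$ of $u(t_*+1)$. Sweeps are contractions, so adding up \eqref{edefect} gives $\|r_m-u(m)\|\le E$ for all $m>t_*$. Thus $\|r_m\|\ge1-E>0$.
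\end{proof}

\section{Frames}\label{s4}

The sufficient condition needs neither regularity nor a lower frame bound.

\begin{proposition}\label{pF}
If $\sum_m1/(m\log N_m)=\infty$, then every linearly dense Bessel sequence is effective along $\{N_m\}$.
\end{proposition}

\begin{proof}
The maps $x\mapsto r_m$ are contractions, so we may assume that $x$ is a finite combination of the $e_n$, with coefficient vector $c^{(0)}$. Let $c^{(m)}$ be the vector of Lemma \ref{l1} for $y=r_{m-1}$ and $N=N_m$, extended by zeros. Put $a_m=\|c^{(m)}\|$. Then $\sum a_m^2<\infty$. For large $m$,
\begin{equation}\label{erep}
r_{m-1}=L_{N_m}^*\big(c^{(0)}-c^{(1)}-\dots-c^{(m-1)}\big).
\end{equation}
Take the inner product with $r_{m-1}$ and use Lemmas \ref{l1} and \ref{l2}:
$$\frac{\|r_{m-1}\|^2}{m\log N_m}\le4B\,a_m\,\frac{a_0+\dots+a_{m-1}}m.$$
The right side is summable by the inequalities of Hardy and Cauchy--Schwarz. Since $\|r_m\|$ is nonincreasing, its limit is $0$.
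\end{proof}

\begin{theorem}\label{thF}
Let $\{N_m\}$ be a regular schedule. Every frame of unit vectors is effective along $\{N_m\}$ if and only if $\sum_m1/(m\log N_m)=\infty$. If the series converges, then for every $0<\eps<1$ there is a frame of unit vectors with bounds $1\pm\eps$ which is not effective along $\{N_m\}$.
\end{theorem}

\begin{proof}
In view of Proposition \ref{pF}, assume that the series converges. Let the schedule be regular with constant $D\ge2$, and put $C=D^4$. For large $k$ choose jumps
$$t_k\in(C^k,DC^k],\qquad t_k'\in(D^2C^k,D^3C^k].$$
They satisfy \eqref{et}. The intervals $(t_k/2,t_k]$ are disjoint, and the $k$-th contributes at least $1/(2\log N_{t_k})$ to the series. Hence $\sum_k1/\log N_{t_k}<\infty$. By monotonicity, $\log N_{t_k}\ge k$ for large $k$.

Apply Lemmas \ref{rotor} and \ref{model} with $\eps/2$, fixing $R$ and $\Theta$, and put
$$\Lambda_k=\min\Big(k^2,\frac{\log N_{t_k}}{2R}\Big).$$
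Then $\sum1/\Lambda_k<\infty$ and $\theta_k\Lambda_k\le2\Theta k^2C^{-k}$. If $k_0$ is large, then $\theta_k\le1/R$, $\Lambda_k\ge1$ and $\theta_k\Lambda_k\le\eps$ for all $k\ge k_0$. Condition \eqref{eroom} holds as well, because $e^{R\Lambda_l}\le N_{t_k}^{1/2}$ for $l\le k$. With a constant $K$ independent of $k_0$,
$$E\le2\Theta C^{-k_0}+K\sum_{l\ge k_0}\frac1{\Lambda_l}\sum_{k\ge l}C^{-2(k-l)},$$
so $E<1$ for large $k_0$.

Include the completing vectors. By Proposition \ref{bad}, the resulting sequence is not effective along $\{N_m\}$. The constraints form an orthonormal basis of $\HH_0$. The rotors live in the mutually orthogonal spaces $W_k\oplus F_k$, and by Lemma \ref{rotor}(b) the frame operator of the $k$-th rotor is within $\eps$ of $P_{F_k}$. Hence the frame operator of $\{e_n\}$ is within $\eps$ of $P_{\HH_0}+\sum P_{F_k}=I$.
\end{proof}

\begin{remark}
Regularity cannot be omitted from Theorem \ref{thF}.
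\end{remark}

\begin{proof}
Let $t_1=2$, $t_{j+1}=t_j^7$, $N_1=N_2=2$, and $N_m=\lceil e^{t_j}\rceil$ for $t_j<m\le t_{j+1}$. The series converges, since $\sum(\log t_j)/t_j<\infty$. We show that every frame is nevertheless effective along this schedule.

Let $x$ be a finite combination of the $e_n$. For large $j$ write $t=t_j$, $\tau=t^7-t$, $N=N_{t+1}$ and $U=T_N^*$. For a unit vector $z$, the numbers $\|U^iz-U^{i+1}z\|$ are nonincreasing, and by Lemma \ref{l1} their squares add up to at most $B$. So $y=U^\tau z$ satisfies
$$\|y\|^2-\|Uy\|^2\le2\|y-Uy\|\le2(B/\tau)^{1/2}.$$
Lemmas \ref{l1} and \ref{l2} give $\|L_Ny\|=O(t\tau^{-1/4})$. By \eqref{erep}, $r_t=L_N^*\xi$ with $\|\xi\|=O(t^{1/2})$. Hence $|\langle r_{t+\tau},z\rangle|=|\langle r_t,y\rangle|=O(t^{-1/4})$, uniformly in $z$.
\end{proof}

We do not know an exact criterion for frames along arbitrary schedules.

\section{Riesz Bases}\label{s5}

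For Riesz bases all schedules can be treated. Say that a schedule is \emph{fast}, with constant $C>1$, if there are jumps $s_k$, defined for all large $k$, such that
\begin{equation}\label{efast}
s_{k+1}-s_k\ge C^k,\qquad\log N_{s_k}\ge C^k,\qquad\sum_ks_kC^{-2k}<\infty.
\end{equation}
These conditions describe an error that turns by an angle of about $C^{-k}$ in each sweep. The first gives it time to move before it is slowed down again. The second provides enough vectors to make it turn so slowly. The third makes the total loss finite.

\begin{proposition}\label{pR1}
If $\{N_m\}$ is fast, then some Riesz basis is not effective along $\{N_m\}$. If it is fast with every constant $C>1$, then the bounds of this basis can be taken arbitrarily close to $1$.
\end{proposition}

\begin{proof}
Let \eqref{efast} hold with constant $C_0$. Put $C=C_0^2$, $t_k=s_{2k}$ and $t_k'=s_{2k+1}$. Then \eqref{et} holds, $\log N_{t_k}\ge C^k$, and $\sum t_kC^{-2k}<\infty$.

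Fix $0<\eps<1$. Apply Lemmas \ref{rotor} and \ref{model} with $\Theta\ge4R$, and put $\Lambda_k=2/\theta_k$. Then $e^{R\Lambda_k}\le\exp(C^k/2)$. So for large $k_0$ the rotors exist and \eqref{eroom} holds. Since $\theta_l/\Lambda_l\le2\Theta^2C^{-2l}$, we have, with $K$ independent of $k_0$,
$$E\le2\Theta C^{-k_0}+K\sum_{k\ge k_0}t_{k+1}C^{-2k}.$$
Thus $E<1$ for large $k_0$.

Omit the completing vectors. By Proposition \ref{bad}, the resulting sequence is not effective along $\{N_m\}$. It arises from the Riesz basis of Lemma \ref{model}(d) by adjoining orthonormal bases of the $F_k$, and then replacing the orthonormal basis of each $W_k\oplus F_k$ by the $k$-th rotor. Since $\theta_k\Lambda_k=2$, Lemma \ref{rotor}(b) shows that this rotor is a basis of $W_k\oplus F_k$ with bounds $1\pm\eps$. Hence $\{e_n\}$ is a Riesz basis with bounds $(1\pm\eps)^2(1\pm\sqrt{1-C^{-3}})$. These tend to $1$ as $\eps\to0$ and $C\to1$.
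\end{proof}

For the converse we run the algorithm backwards.

\begin{proposition}\label{pR2}
If some Riesz basis is not effective along $\{N_m\}$, then $\{N_m\}$ is fast.
\end{proposition}

\begin{proof}
Let the basis have bounds $A,B$. By density, $r_m\not\to0$ for some finite combination $x$ of the $e_n$. Discarding finitely many sweeps does not affect whether the schedule is fast. So we may assume that $x\in\operatorname{span}\{e_n:n\le N_1\}$, $\|x\|=1$, and $\delta:=\lim\|r_m\|^2>0$. Put $N_0=N_1$ and
$$U_m=T_{N_m}^*,\qquad\Delta_m(y)=\|y-U_my\|.$$
Fix an integer $K\ge4B/A$. We claim that
\begin{align}
\Delta_i(y)&\le K\Delta_m(y)\qquad(0\le i\le m),\label{e1}\\
|\langle r_m,y\rangle|&\le K\Delta_m(y)\log N_m\qquad(m\ge0),\label{e2}\\
|\langle r_m,y\rangle-\langle r_{m-1},y\rangle|&\le\Delta_m(y)\qquad(m\ge1).\label{e3}
\end{align}
Indeed, by Lemma \ref{l1} for the reversed sweep, $y-U_my=L^*_{N_m}c$ with $\|c\|\le A^{-1/2}\Delta_m(y)$. Write $U_m=U_iV$, where $V=Q_{N_i+1}\cdots Q_{N_m}$. Then $y-Vy$ is a part of the sum $L_{N_m}^*c$, so $\|y-Vy\|\le(B/A)^{1/2}\Delta_m(y)$. Now \eqref{e1} follows from $y-U_iy=(y-U_my)+U_i(Vy-y)$. Next, $r_m=L^*_{N_m}\xi$ with $\|\xi\|\le A^{-1/2}$, and $\|L_{N_m}y\|\le4B\|c\|\log N_m$ by Lemma \ref{l2}. This gives \eqref{e2}. Finally, the difference in \eqref{e3} equals $\langle r_{m-1},U_my-y\rangle$.

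For $m\ge1$ define
$$\varphi_m=\inf\{\Delta_m(y):\ \|y\|\le1,\ |\langle r_m,y\rangle|\ge\delta\}.$$
Fix $n$, and let $z_m=U_{m+1}\cdots U_nr_n$ for $m\le n$. Then $\|z_m\|\le1$ and $\langle r_m,z_m\rangle=\|r_n\|^2\ge\delta$. By Lemma \ref{l1}, $\Delta_m(z_m)^2\le B(\|z_m\|^2-\|z_{m-1}\|^2)$. Summing and letting $n\to\infty$, we get
\begin{equation}\label{ephi}
\sum_m\varphi_m^2\le B.
\end{equation}

Put $C=2K$ and $\gamma=\delta/(4K^2\log N_1)$, so that $\gamma\le\delta/2$. Let $s_1$ be the first jump with $\log N_{s_1}\ge C$. Let $s_{k+1}$ be the first jump with $s_{k+1}\ge s_k+C^k$ and $\log N_{s_{k+1}}\ge C^{k+1}$. We shall prove that
\begin{equation}\label{eclaim}
\varphi_m<\gamma C^{-k}\quad\Longrightarrow\quad s_k<m.
\end{equation}
This suffices, because \eqref{ephi} and \eqref{eclaim} give
$$\sum_ks_kC^{-2k}=\sum_m\ \sum_{k:\,s_k\ge m}C^{-2k}\le2\gamma^{-2}\sum_m\varphi_m^2<\infty.$$

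Assume $\varphi_m<\gamma C^{-k}$. For $l=k,k-1,\dots,0$ we construct integers $m_l\ge1$, with $m_k=m$, and vectors $y_l$ such that
\begin{equation}\label{elevel}
\|y_l\|\le1,\qquad\Delta_{m_l}(y_l)\le\gamma C^{-l}2^{l-k},\qquad|\langle r_{m_l},y_l\rangle|\ge\frac\delta2(1+2^{l-k}).
\end{equation}
For $l=k$ we use the definition of $\varphi_m$. Suppose \eqref{elevel} holds for some $l\ge1$. Let $j_l$ be the least integer $j\ge0$ with $N_{j+1}=N_{m_l}$, so that $j_l<m_l$. Put
$$y_{l-1}=U_{m_l}^{\,m_l-j_l}y_l,\qquad m_{l-1}=\max(j_l-C^{l-1},0).$$
The sweeps $j_l+1,\dots,m_l$ are identical, so $\langle r_{j_l},y_{l-1}\rangle=\langle r_{m_l},y_l\rangle$. Since $U_{m_l}$ is a contraction commuting with $I-U_{m_l}$, we have $\Delta_{m_l}(y_{l-1})\le\Delta_{m_l}(y_l)$. By \eqref{e1}, for all $i\le j_l$,
$$\Delta_i(y_{l-1})\le K\gamma C^{-l}2^{l-k}=\gamma C^{-(l-1)}2^{l-1-k}.$$
By \eqref{e3}, replacing $r_{j_l}$ by $r_{m_{l-1}}$ changes the inner product with $y_{l-1}$ by at most $\gamma2^{l-1-k}\le\frac\delta22^{l-1-k}$. This proves \eqref{elevel} for $l-1$. Then \eqref{e2} gives
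$$\log N_{m_{l-1}}\ge\frac{\delta C^l}{2K^2\gamma}=2C^l\log N_1.$$
In particular $m_{l-1}>1$, so the construction can continue. It also follows that $m_{l-1}=j_l-C^{l-1}$, that $j_l$ is a jump, and that $\log N_{j_l}\ge C^l$.

We have obtained jumps $j_1<\dots<j_k<m$ with $j_{l+1}-j_l\ge C^l$ and $\log N_{j_l}\ge C^l$. By the minimal choice of the $s_l$, induction gives $s_l\le j_l$. This proves \eqref{eclaim}.
\end{proof}

Propositions \ref{pR1} and \ref{pR2} together give the following characterization.

\begin{theorem}\label{thR}
Let $\{N_m\}$ be any schedule. Every Riesz basis of unit vectors is effective along $\{N_m\}$ if and only if $\{N_m\}$ is not fast.
\end{theorem}

For regular schedules the criterion reduces to a single series.

\begin{theorem}\label{thR2}
If $\sum_m1/(\log N_m)^2=\infty$, then every Riesz basis of unit vectors is effective along $\{N_m\}$. For regular schedules the converse holds. If the schedule is strictly increasing and the series converges, then for every $0<\eps<1$ some Riesz basis of unit vectors with bounds $1\pm\eps$ is not effective along $\{N_m\}$.
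\end{theorem}

\begin{proof}
If \eqref{efast} holds, the terms with $s_k\le m<s_{k+1}$ contribute at most $s_{k+1}C^{-2k}$, so the series converges. Theorem \ref{thR} now gives the first statement.

Suppose the series converges and the schedule is regular with constant $D$. By Proposition \ref{pR1}, both remaining statements follow once we show that the schedule is fast with every constant $C>D$. For $k\ge0$ let $n_k$ be the number of $m$ with $\log N_m<C^k$. Then
$$\sum_kn_kC^{-2k}\le\frac1{1-C^{-2}}\sum_m\frac1{(\log N_m)^2}<\infty.$$
Put
$$b_k=\max\Big(1,\frac1{C-D}\Big)\sum_{l=0}^k(n_l+1)C^{k-l}.$$
Then $b_k>n_k$, $b_{k+1}\ge Cb_k$, and $\sum b_kC^{-2k}<\infty$. For large $k$ choose a jump $s_k\in(b_k,Db_k]$. We have $\log N_{s_k}\ge C^k$ and $s_{k+1}-s_k\ge(C-D)b_k\ge C^k$, so \eqref{efast} holds.
\end{proof}

\begin{example}
Suppose the jumps are exactly the numbers $2^{j^2}$, $j\ge1$. Then the last condition in \eqref{efast} fails for every $C$. So every Riesz basis is effective along such a schedule, no matter how many vectors are added at each jump.
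\end{example}

\section{Applications}\label{s6}

Let $A$ be a bounded operator on $\ell^2(\mathbb N)$ with nonzero rows $a_n$, and let $b\in\operatorname{ran}A$. Put $e_n=\overline{a_n}/\|a_n\|$. The Kaczmarz step for the $n$-th equation of $Ax=b$ is
$$y\longmapsto y+\frac{b_n-(Ay)_n}{\|a_n\|}\,e_n.$$
Start from $0$, and let $x_m$ be the iterate after the sweeps of lengths $N_1,\dots,N_m$. The solution $x$ of minimal norm lies in the closed span of the $e_n$, and $x-x_m=r_m$.

\begin{corollary}
Let $\{N_m\}$ be a regular schedule.
\begin{enumerate}
\item[(a)] We have $x_m\to A^{-1}b$ for every bounded invertible $A$ and every $b$ if and only if $\sum1/(\log N_m)^2=\infty$.
\item[(b)] The iterates converge to the solution of minimal norm for every bounded $A$ with $\inf\|a_n\|>0$ and every $b\in\operatorname{ran}A$ if and only if $\sum1/(m\log N_m)=\infty$.
\end{enumerate}
\end{corollary}

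\begin{proof}
In (a), the row norms lie between $\|A^{-1}\|^{-1}$ and $\|A\|$, so $\{e_n\}$ is a Riesz basis. In (b), $\{e_n\}$ is a Bessel sequence, and we work in its closed span. Sufficiency follows from Theorem \ref{thR2} and Proposition \ref{pF}. For necessity, identify $\HH$ with $\ell^2(\mathbb N)$ and let $Ay=(\langle y,e_n\rangle)_n$, where $\{e_n\}$ is the counterexample from Theorem \ref{thR2} or Theorem \ref{thF}.
\end{proof}

Finally we count the work. Let $S_m=N_1+\dots+N_m$ be the number of steps spent in reaching equation $N_m$. A single pass would spend $N_m$ steps.

\begin{corollary}
\leavevmode
\begin{enumerate}
\item[(a)] Some regular schedule with $S_m=O(N_m\log N_m)$ works for all Riesz bases. No regular schedule with $S_m=O(N_m(\log N_m)^\alpha)$, $\alpha<1$, does.
\item[(b)] For every $\eps>0$, some regular schedule with $S_m=O(N_m^{1+\eps})$ works for all frames. No regular schedule with $S_m=O(N_m(\log N_m)^\alpha)$ does, for any $\alpha$.
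\end{enumerate}
\end{corollary}

\begin{proof}
For the positive statements take $N_m=\lceil e^{\sqrt m}\rceil$, and $N_m=(m+1)^p$ with an integer $p\ge1/\eps$. Now suppose $S_m\le KN_m(\log N_m)^\alpha$, where we may take $\alpha\ge0$. For $2\le l\le m$,
$$\log S_l-\log S_{l-1}\ge\frac{N_l}{S_l}\ge\frac1{K(\log N_m)^\alpha}.$$
Sum over $l$ and use $\log S_m=O(\log N_m)$. This gives $\log N_m\ge c\,m^{1/(1+\alpha)}$ for some $c>0$. Hence the series in \eqref{eF} converges for every $\alpha$, and the series in \eqref{eR} converges for $\alpha<1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{CT} W. Czaja and J. H. Tanis, \emph{Kaczmarz algorithm and frames}, arXiv:1409.8310.

\bibitem{EM} R. Eskandari and M. S. Moslehian, \emph{Convergence of random products of countably infinitely many projections}, arXiv:2405.04848.

\bibitem{FP} P. Facchi and S. Pascazio, \emph{Quantum Zeno subspaces}, Phys. Rev. Lett. 89 (2002), 080401.

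\bibitem{HS} R. Haller and R. Szwarc, \emph{Kaczmarz algorithm in Hilbert space}, Studia Math. 169 (2005), 123--132.

\bibitem{Ha} I. Halperin, \emph{The product of projection operators}, Acta Sci. Math. (Szeged) 23 (1962), 96--99.

\bibitem{K} S. Kaczmarz, \emph{Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen}, Bull. Int. Acad. Polon. Sci. Lett. A 35 (1937), 355--357.

\bibitem{KoM} E. Kopeck\'a and V. M\"uller, \emph{A product of three projections}, Studia Math. 223 (2014), 175--186.

\bibitem{KM} S. Kwapie\'n and J. Mycielski, \emph{On the Kaczmarz algorithm of approximation in infinite-dimensional spaces}, Studia Math. 148 (2001), 75--86.

\bibitem{KP} S. Kwapie\'n and A. Pe{\l}czy\'nski, \emph{The main triangle projection in matrix spaces and its applications}, Studia Math. 34 (1970), 43--68.

\bibitem{McC} S. F. McCormick, \emph{The methods of Kaczmarz and row orthogonalization for solving linear equations and least squares problems in Hilbert space}, Indiana Univ. Math. J. 26 (1977), 1137--1150.

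\bibitem{O} P. Oswald, \emph{On the convergence rate of SOR: a worst case estimate}, Computing 52 (1994), 245--255.

\bibitem{OZ} P. Oswald and W. Zhou, \emph{Convergence analysis for Kaczmarz-type methods in a Hilbert space framework}, Linear Algebra Appl. 478 (2015), 131--161.

\bibitem{Pan} S. Pancharatnam, \emph{Generalized theory of interference, and its applications}, Proc. Indian Acad. Sci. A 44 (1956), 247--262.

\bibitem{Pas} A. Paszkiewicz, \emph{The Amemiya--Ando conjecture falls}, arXiv:1203.3354.

\bibitem{S} M. Sakai, \emph{Strong convergence of infinite products of orthogonal projections in Hilbert space}, Appl. Anal. 59 (1995), 109--120.

\bibitem{YD} R. Yu and J. Diakonikolas, \emph{Tight convergence bounds for the classical Kaczmarz method}, arXiv:2609.32034.

\end{thebibliography}

\end{document}
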